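# SHARP MEMORY THRESHOLDS FOR PROJECTION ONTO VIOLATED AND ACTIVE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feasibility step of Liu and Yuan's SQP algorithm linearizes only the inequalities that are violated or active at the current point. We ask whether repeating this step, with unit step-length and a fixed metric, solves a consistent linear system in finitely many iterations. It always does in three variables, but it can fail for four linearly independent inequalities in four variables. More generally, let the subproblem contain the constraints that were violated or active at any of the last $\ell$ iterates. Termination holds for all consistent linear systems of rank $r$ if and only if $\ell\ge r-1$ or $(r,\ell)=(3,1)$. It holds for all consistent systems of $m$ linear inequalities if and only if $\ell\ge m-2$ or $(m,\ell)=(5,2)$. For nonlinear inequalities with Lipschitz gradients, near a point satisfying the Mangasarian–Fromovitz condition, convergence is $r$-step quadratic if $\ell\ge r$, where $r$ is the rank of the active gradients at the limit. It can be merely linear if $\ell<r$.

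**Key words.** linear inequalities, SQP subproblem, working set, finite termination, local convergence

**AMS subject classifications.** 65K05, 90C05, 90C55

## 1. Introduction.

This paper concerns the system

$$c_i(x)\ge 0,\qquad i=1,\dots,m, \tag{1.1}$$

where the functions $c_i:R^n\to R$ are continuously differentiable. Newton-type methods for (1.1), and the feasibility steps of many SQP methods, move from $x_k$ along the solution $d_k$ of

$$\min\ \tfrac12 d^TBd \tag{1.2}$$

$$\text{s.t. } c_i(x_k)+\nabla c_i(x_k)^Td\ge 0,\quad i\in W_k. \tag{1.3}$$

Here $B$ is positive definite and $W_k$ is a working set. Robinson [13] includes every constraint, and Pshenichnyi [12] includes those within a fixed tolerance of the largest violation. Near a solution, both choices contain all the constraints active there.

Liu and Yuan [9] use the smaller set

$$I_k=\{i: c_i(x_k)\le 0\}. \tag{1.4}$$

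Their first subproblem is an exact penalty form of (1.2)–(1.3) with $W_k=I_k$; see [9, (2.7) and (5.3)–(5.5)]. Rule (1.4) has no tolerance and is unaffected by scaling of the constraints. Their local analysis takes $I_k$ to be eventually the active set of the limit.

This suggests a basic question. If the constraints are linear and full steps are taken, does rule (1.4) eventually select a working set that gives a feasible point? If it does not, for how many iterations must a constraint be kept? To treat both questions, we take

$$W_k=I_k\cup I_{k-1}\cup\dots\cup I_{k-\ell+1} \tag{1.5}$$

and call $\ell\ge1$ the *memory*.

For linear constraints this is a projection method in the tradition of Agmon [1] and Motzkin and Schoenberg [10]. Its convergence is standard; see Kiwiel [8] for methods that treat several violated constraints together. Finite termination of projection methods is usually obtained by stepping beyond the boundary of a set with interior points, or from conditions on its angles [2, 5, 10]. Han's finite method [7] uses the set (1.4), but treats its members as equations in a least squares problem and performs an exact line search. Dual active set methods [6] are finite because they always project the same point, so that a distance increases monotonically. These arguments do not apply to (1.2)–(1.5).

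The closest work on memory known to us is that of Pang [11]. In the more general setting of convex set intersection, he obtains multiple-term superlinear convergence when sufficiently many past supporting halfspaces are kept. For the iteration considered here, we determine exactly how much memory is needed.

| Class of systems | Property required on the whole class | Necessary and sufficient condition |
|---|---|---|
| consistent, linear, of rank $r$ | finite termination | $\ell\ge r-1$ or $(r,\ell)=(3,1)$ |
| consistent, $m$ linear inequalities | finite termination | $\ell\ge m-2$ or $(m,\ell)=(5,2)$ |
| nonlinear, under Assumption 5.1, active rank $r$ at the limit | local $r$-step quadratic convergence | $\ell\ge r$ |

To our knowledge these thresholds are new. The first does not depend on the number of constraints and requires no constraint qualification. Two classical ideas enter the proofs. One is Radon's splitting of a linear dependence by signs. The other, familiar from Clarkson's algorithm [4], is to find a small set of constraints of which every iterate violates at least one.

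The complete algorithm of [9] also shortens the step by a ratio test, adds a direction for the objective, and updates $B$. Our results concern its feasibility step and its selection rule, without these features.

Section 2 states the iteration and gives the smallest counterexample. Section 3 derives restrictions on the signs of the constraints along a run. The linear thresholds are proved in section 4 and the nonlinear threshold in section 5.

## 2. The algorithm.

A linear change of variables makes $B$ the identity, and we assume this throughout. The norm $\|\cdot\|$ is Euclidean, and $I_j=\emptyset$ for $j<0$. A constraint is *violated* at $x$ if its value there is strictly negative.

ALGORITHM 2.1 (full steps with memory $\ell$).

*Step 0.* Choose $x_0\in R^n$ and put $k=0$.

*Step 1.* If $x_k$ satisfies (1.1), stop.

*Step 2.* Form $W_k$ by (1.4)–(1.5), and solve (1.2)–(1.3) for $d_k$.

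*Step 3.* Put $x_{k+1}=x_k+d_k$, increase $k$ by one, and return to Step 1.

Until section 5, the system is linear and consistent, with gradients $a_i=\nabla c_i$. Its *rank* is the dimension of their span. Every subproblem is then feasible, and $x_{k+1}$ is the projection of $x_k$ onto $\{x:c_i(x)\ge0,\ i\in W_k\}$. It is characterized by

$$d_k=\sum_{i\in W_k}\lambda_{k,i}a_i,\qquad \lambda_{k,i}\ge0,\quad c_i(x_{k+1})\ge0,\quad \lambda_{k,i}c_i(x_{k+1})=0\quad(i\in W_k). \tag{2.1}$$

By Carathéodory's theorem, we can choose the multipliers so that the gradients indexed by

$$S_k=\{i:\lambda_{k,i}>0\}$$

are linearly independent.

*Example* 2.2. Let $\ell=1$ and $c_i(x)=a_i^Tx$, $i=0,1,2,3$, where the $a_i^T$ are the rows of

$$\begin{pmatrix}3&-2&1&-1\\-1&3&-2&1\\1&-1&3&-2\\-2&1&-1&3\end{pmatrix}.$$

With indices modulo 4, we have $a_i^Ta_i=15$, $a_i^Ta_{i+1}=-12$, and $a_i^Ta_{i+2}=10$. The Gram matrix has eigenvalues $1,5,5,49$, so the gradients are linearly independent. Suppose that at $x_k$

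$$(c_k,c_{k+1},c_{k+2},c_{k+3})=(-v,w,0,0),\qquad 0<w\le v/3. \tag{2.2}$$

Then $I_k$ omits only $k+1$, and $d_k=\frac{v}{27}(5a_k+4a_{k-1})$ satisfies (2.1). At $x_{k+1}$ the four values are $(0,-v',w',0)$, where

$$v'=\tfrac{20}{27}v-w\ge\tfrac{11}{27}v,\qquad w'=\tfrac2{27}v\le\tfrac2{11}v'.$$

Thus (2.2) holds again with $k+1$ in place of $k$. The algorithm never stops, the violation decreases linearly, and $I_k$ has period four.

The two multipliers and $w'$ are positive, and $w'/v'<1/3$, all with margins that are uniform after scaling to $v=1$. These inequalities survive small changes in the gradients, while a change in the constant terms only translates the system. They also survive if the two zeros in (2.2) are initially replaced by small negative numbers. Hence termination fails on an open set of data and starting points.

In particular, convergence and linear independence do not by themselves make the sets (1.4) settle down.

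## 3. Sign properties of the algorithm.

The first lemma shows that each step uses a constraint violated at the current iterate and another one violated at the previous iterate.

LEMMA 3.1. *Every infinite run has the following properties.*

(i) *If $c_i(x_j)\le0$, then $c_i(x_k)\ge0$ for $j<k\le j+\ell$. Consequently, a constraint violated at an iterate is strictly positive at the $\ell$ preceding iterates.*

(ii) *For $k\ge1$, there are $p_k,q_k\in S_k$ such that*

$$c_{p_k}(x_{k-1})<0,\qquad c_{q_k}(x_k)<0.$$

*Both constraints vanish at $x_{k+1}$, and their gradients are linearly independent.*

*Proof.* In (i) we have $i\in W_{k-1}$, so (2.1) applies. For (ii), put

$$\phi_k(x)=\sum_{i\in S_k}\lambda_{k,i}c_i(x)=d_k^T(x-x_{k+1}).$$

Since $x_k$ is infeasible, $d_k\ne0$ and $\phi_k(x_k)=-\|d_k\|^2<0$. This gives $q_k$.

Since $S_{k-1}\subset I_k$, we have $d_{k-1}^Td_k=\phi_{k-1}(x_{k+1})\ge0$. Therefore

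$$\phi_k(x_{k-1})=-\|d_k\|^2-d_k^Td_{k-1}<0,$$

which gives $p_k$. By (i), $p_k\ne q_k$, and independence follows from the choice of $S_k$. □

Let $S$ be the set of indices that belong to infinitely many $S_k$. Define

$$V=\operatorname{span}\{a_i:i\in S\},\qquad s=\dim V.$$

For an infinite run, Lemma 3.1(ii) gives $s\ge2$.

LEMMA 3.2. *An infinite run converges to a feasible point. Take that point as the origin and discard finitely many iterates. Then $S_k\subset S$, $c_i(x)=a_i^Tx$ for $i\in S$, and*

(i) *$x_k\in V$ and $x_k^Tx_{k+1}>0$;*

(ii) *if a nonnegative combination $z$ of iterates satisfies $a_i^Tz\ge0$ for all $i\in S$, then $z=0$.*

*Proof.* For every feasible $y$, the projection inequality gives

$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-\|d_k\|^2. \tag{3.1}$$

Hence the iterates are bounded and $d_k\to0$. A constraint violated at $x_k$ holds at $x_{k+1}$, so every cluster point is feasible. Taking such a point as $y$ in (3.1) proves convergence.

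Each constraint in $S$ vanishes at infinitely many iterates, and hence at the limit. For large $k$ we have $S_k\subset S$, so $-x_k=\sum_{j\ge k}d_j$ lies in the closed cone generated by $\{a_i:i\in S\}$. Thus $x_k\in V$. In (ii), $-z$ lies in the same cone, which gives $-z^Tz\ge0$. Finally, $d_k^Tx_{k+1}=0$ by (2.1), so $x_k^Tx_{k+1}=\|x_{k+1}\|^2>0$. □

## 4. Finite termination.

In the next two proofs we use the normalization of Lemma 3.2 and consider only constraints in $S$. Indices are counted from an arbitrary late iteration, so small negative indices are allowed.

LEMMA 4.1. *For every infinite run, $s\ge\ell+2$.*

*Proof.* Suppose that $s\le\ell+1$. Then Lemma 3.1(i) holds with $s-1$ in place of $\ell$. In particular, each constraint is violated at no more than one of any $s$ consecutive iterates.

*First, any $s$ consecutive iterates form a basis of $V$.* Otherwise, let $Z\subset\{1,\dots,s\}$ index a minimal dependent set, with $\sum_{j\in Z}\mu_jx_j=0$ and all $\mu_j\neq0$. Put

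$$z=\sum_{\mu_j>0}\mu_jx_j=\sum_{\mu_j<0}|\mu_j|x_j.$$

For each constraint, one of the two sums contains no iterate that violates it. Lemma 3.2(ii) gives $z=0$. By minimality the $\mu_j$ have a common sign, which we take to be positive.

Let $j_0=\min Z$. If some $i$ with $j_0<i\le j_0+s-1$ were missing from $Z$, then constraint $q_i$ would be nonnegative at every $x_j$, $j\in Z$, and positive at $x_{j_0}$. This contradicts the dependence. Hence $Z=\{1,\dots,s\}$, and these iterates span a hyperplane of $V$.

Constraints $p_0$ and $q_0$ vanish at $x_1$, so they are nonnegative at $x_1,\dots,x_s$. The dependence forces both to vanish on the hyperplane. This contradicts the independence of their gradients.

*Second, in the expansion*

$$x_s=\mu_0x_0+\dots+\mu_{s-1}x_{s-1} \tag{4.1}$$

*we have $\mu_0>0$.* The first part shows that $\mu_0\ne0$. Suppose that $\mu_0<0$, and put

$$z=x_s+\sum_{\mu_j<0}|\mu_j|x_j=\sum_{\mu_j>0}\mu_jx_j.$$

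Among $x_0,\dots,x_s$, only $x_0$ and $x_s$ can violate the same constraint, and both occur on the left. As before, $z=0$. The sum on the right is then empty, by independence.

If $\mu_i=0$ for some $0<i<s$, then constraint $q_i$ is positive at $z$, which is impossible. Thus a strictly positive combination of $x_0,\dots,x_s$ is zero. Constraint $p_0$ is violated at $x_{-1}$ and vanishes at $x_1$, so it is nonnegative at all of $x_0,\dots,x_s$. It must therefore vanish on $V$, a contradiction.

*Third, there are $s$ fixed constraints of which every later iterate violates one.* By the first part and Lemma 3.2(ii), no convex combination of $x_0,\dots,x_{s-1}$ satisfies all constraints in $S$. By linear programming duality, some nonnegative combination of these constraints is negative at each of $x_0,\dots,x_{s-1}$. By Carathéodory's theorem, it can be formed from a set $F\subset S$ with $|F|\le s$.

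We show that $F$ has the same property for $x_1,\dots,x_s$. Each of $x_0,\dots,x_{s-1}$ violates a member of $F$, and no member is violated twice. So $|F|=s$, and its gradients can be labeled $f_0,\dots,f_{s-1}$ so that the matrix

$$Y=(-f_i^Tx_j)_{i,j=0}^{s-1}$$

has nonpositive off-diagonal entries. Moreover, $Y^Tw>0$ for some $w\ge0$. A matrix with these two properties is a nonsingular M-matrix, and in particular $Y^{-1}\ge0$ [3, Chap. 6, Theorem 2.3].

The vectors $g_j=\sum_i(Y^{-1})_{ji}f_i$ are therefore nonnegative combinations of the $f_i$. They satisfy $g_j^Tx_j=-1$, and $g_j^Tx_l=0$ for the other indices $0\le l<s$. By (4.1), $g_0^Tx_s=-\mu_0<0$. For small $\epsilon>0$, the vector

$$g_0+\epsilon(g_1+\dots+g_{s-1})$$

thus has negative inner product with each of $x_1,\dots,x_s$. Induction proves the third assertion.

Finally, choose a member of $F$. Since it belongs to $S$, it vanishes at some later iterate $x_k$, and so it is nonnegative at $x_k,\dots,x_{k+s-1}$. Each of the other $s-1$ members is violated at no more than one of these $s$ iterates. This contradicts the third assertion. □

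For the original rule (1.4), one more dimension can be excluded.

LEMMA 4.2. *If $\ell=1$, then $s\ge4$ for every infinite run.*

*Proof.* By Lemma 4.1 it suffices to exclude $s=3$. Each $x_{k+1}$ lies on the line in $V$ where constraints $p_k$ and $q_k$ vanish. Hence the vectors $v_k=(-1)^kx_k$ lie on finitely many rays, and their subsets generate only finitely many cones.

Since $p_k\in W_k=I_k$ and $p_k$ is violated at $x_{k-1}$, it vanishes at $x_k$ as well as at $x_{k+1}$. Applying $p_k$ and then $q_k$ to a linear relation shows that $x_{k-1},x_k,x_{k+1}$ are independent. This holds for every $k$, so $p_k$ cannot also vanish at $x_{k+2}$. By Lemma 3.1(i), its signs at $x_{k-2},\dots,x_{k+2}$ are

$$+,\quad -,\quad 0,\quad 0,\quad +. \tag{4.2}$$

Write $[i,j,l]=\det(v_i,v_j,v_l)$. The linear function $\det(v_k,v_{k+1},\cdot)$ is a multiple of constraint $p_k$. By (4.2), it has the same sign at $v_{k-2}$, $v_{k-1}$, and $v_{k+2}$. We can therefore orient $V$ so that, for all $k$,

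$$[k,k+1,k+2]>0,\qquad [k,k+2,k+3]>0. \tag{4.3}$$

The sign of $c_{p_k}(x_j)$ is now that of $(-1)^{j-k}[k,k+1,j]$. Lemma 3.1(i) gives

$$[k,k+1,k+3]\ge0\ \Longrightarrow\ [k,k+1,k+4]\ge0. \tag{4.4}$$

We also use Cramer's identity

$$[1,2,3]v_0-[0,2,3]v_1+[0,1,3]v_2-[0,1,2]v_3=0 \tag{4.5}$$

and its shifts.

Suppose first that $[k,k+1,k+3]<0$ for all $k$. By (4.3) and (4.5), $v_k$ is interior to the cone generated by $v_{k+1},v_{k+2},v_{k+3}$. The cones generated by three consecutive vectors then increase strictly forever, which is impossible.

We may thus assume that $[0,1,3]\ge0$. Apply $\det(v_0,v_1,\cdot)$ to (4.5) shifted by one. Together with (4.3) and (4.4), this gives

$$[1,2,4]\,[0,1,3]=[1,3,4]\,[0,1,2]+[1,2,3]\,[0,1,4]>0.$$

Both factors on the left are therefore positive. By induction,

$$[k,k+1,k+3]>0,\qquad [k,k+1,k+4]\ge0\qquad(k\ge0). \tag{4.6}$$

Hence $v_k,\dots,v_{k+3}$ generate, in cyclic order, the four edges of a pointed cone $Q_k$.

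We claim that $[0,3,4]<0$. Otherwise, by (4.3) and (4.6), each function $\det(v_j,v_{j+1},\cdot)$, $0\le j\le3$, is nonnegative at $v_0,\dots,v_4$. On the unit sphere, the four arcs joining consecutive directions then lie on four different sides of the convex spherical polygon generated by these five vectors. Each arc is longer than $\pi/2$, because $v_j^Tv_{j+1}<0$ by Lemma 3.2(i). But a convex spherical polygon has perimeter at most $2\pi$. This proves the claim.

Now $[0,1,4]$, $[1,2,4]$, $[2,3,4]$, and $[3,0,4]$ are nonnegative, so $v_4\in Q_0$. Also $[3,4,0]<0$, so $v_0\notin Q_1$. Thus $Q_1$ is strictly contained in $Q_0$. The same argument applies at every later index, which again contradicts finiteness. □

The following example shows that no other case can be excluded.

*Example* 4.3. Let $r\ge4$ and $1\le\ell\le r-2$. Put

$$N=r+1,\qquad \rho=\frac18,\qquad \delta=\frac{1+2\rho}{N-3},$$

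and read indices of vectors modulo $N$. Consider the circulant matrix with first row $(1,\rho,-\delta,\dots,-\delta,\rho)$. Its row sums are zero, and its other eigenvalues are

$$1+\delta+2(\rho+\delta)\cos(2\pi j/N)\ge1-\delta-2\rho>0,\qquad 0<j<N.$$

It is therefore the Gram matrix of vectors $u_0,\dots,u_{N-1}$ spanning $R^r$, whose only linear relation is $\sum u_j=0$. A linear function can be given any values at the $u_j$ that sum to zero.

Define $g_k$ by the first row of the following table, and put $h_k=\rho u_{k+1}-u_k-g_k$.

| | $j=-1$ | $j=0$ | $j=1$ | $2\le j\le N-2$ |
|---|---|---|---|---|
| $g_k^Tu_{k+j}$ | $-1$ | $0$ | $0$ | $1/(N-3)$ |
| $h_k^Tu_{k+j}$ | $1-\rho(1+\delta)>0$ | $\rho^2-1<0$ | $0$ | positive |

The last entry is at least $\delta(1-\rho)-1/(N-3)$, which is positive because $(1+2\rho)(1-\rho)>1$.

Consider the $2N$ inequalities $g_k^Tx\ge0$ and $h_k^Tx\ge0$. They hold at the origin. Their rank is $r$, since $\sum_{j\ge0}\rho^j(g_{k+j}+h_{k+j})=-u_k$.

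The run from $u_0$ is $x_k=\rho^ku_k$. To see this, assume it up to index $k$. The constraints $g_k$ and $h_k$ belong to $I_k$ and vanish at $\rho^{k+1}u_{k+1}$, and

$$\rho^{k+1}u_{k+1}-x_k=\rho^k(g_k+h_k).$$

The only constraints violated at $\rho^{k+1}u_{k+1}$ are $h_{k+1}$ and $g_{k+2}$. Both are positive at $u_k,u_{k-1},\dots,u_{k-N+4}$. Since $\ell\le N-3$, neither belongs to $W_k$. Thus (2.1) holds, and the run is infinite.

THEOREM 4.4. *Let $r,\ell\ge1$. Algorithm 2.1 terminates from every starting point on every consistent linear system of rank $r$ if and only if*

$$\ell\ge r-1\qquad\text{or}\qquad(r,\ell)=(3,1).$$

*Proof.* Since $s\le r$, sufficiency follows from Lemmas 4.1 and 4.2. In all other cases $r\ge4$ and $\ell\le r-2$, so Example 4.3 applies. □

The feasible set in Example 4.3 is a single point, because $\sum g_k=\sum h_k=0$. We do not determine the exact rank threshold for systems with interior points. When the number of constraints is prescribed instead, the threshold is attained by systems with independent gradients.

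LEMMA 4.5. *For every infinite run, $m\ge\ell+3$ and $(m,\ell)\ne(5,2)$.*

*Proof.* Let $k\ge2$. At $x_k$, constraints $p_{k-1}$ and $q_{k-1}$ vanish, $q_k$ is violated, and $q_{k+1},\dots,q_{k+\ell}$ are positive. These $\ell+3$ constraints are distinct by Lemma 3.1.

Suppose that $(m,\ell)=(5,2)$. The list then contains every constraint. Only one is violated at each iterate, so $p_{k-1}=q_{k-2}$ for large $k$. Any five consecutive $q_k$ are thus distinct, and we can label the constraints so that $q_k=k$ modulo 5. At $x_k$ we have

$$c_{k-2}=c_{k-1}=0,\qquad c_k<0,\qquad c_{k+1}>0,\qquad c_{k+2}>0,$$

and $S_k=\{k-1,k\}$.

Normalize $\|a_k\|=1$, and put

$$b_k=-a_k^Ta_{k+1},\qquad \gamma_k=a_k^Ta_{k+2},\qquad \nu_k=-c_k(x_k).$$

Since $a_{k-1}^Td_k=0$ and both multipliers are positive,

$$d_k=\lambda_k(a_k+b_{k-1}a_{k-1}),\qquad b_{k-1}>0,\qquad \nu_k=\lambda_k(1-b_{k-1}^2)<\lambda_k.$$

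Constraint $k-2$ increases from zero during this step, so $\gamma_{k-2}>b_{k-2}b_{k-1}$. Thus $\gamma_k>b_kb_{k+1}>0$ for all $k$, and

$$c_{k+1}(x_k)+\nu_{k+1}=-a_{k+1}^Td_k=\lambda_k(b_k-b_{k-1}\gamma_{k-1})<b_k\nu_k.$$

Using this inequality at $k+1$ and then at $k$ gives

$$c_{k+2}(x_{k+1})<b_{k+1}\nu_{k+1}<b_kb_{k+1}\nu_k. \tag{4.7}$$

On the other hand, $k-1\equiv k+4$ modulo 5, so $a_{k+2}^Ta_{k-1}=\gamma_{k+2}>0$. Hence

$$c_{k+2}(x_{k+1})>a_{k+2}^Td_k=\lambda_k(\gamma_k+b_{k-1}\gamma_{k+2})>b_kb_{k+1}\nu_k,$$

contrary to (4.7). □

*Example* 4.6. Let $m\ge6$ and $1\le\ell\le m-3$, and read constraint indices modulo $m$. For $\gamma\in[1,3]$ and small $b>0$, put

$$M_0=1,\qquad M_{\pm1}=-b,\qquad M_{\pm2}=\gamma b^2,\qquad M_j=-2b\quad(3\le j\le m-3).$$

The matrix $(M_{i-j})$ is close to the identity, so it is the Gram matrix of a basis $a_0,\dots,a_{m-1}$ of $R^m$. Let $c_i(x)=a_i^Tx$, $\rho=b/2$, and

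$$x_k=-\sum_{j\ge k}\rho^j(a_j+ba_{j-1}). \tag{4.8}$$

Then $c_i(x_k)=\rho^kt_{k-i}$, where the sequence $t_j$ has period $m$, remains bounded as $b\to0$, and satisfies

$$t_j=\rho t_{j+1}-M_j-bM_{j-1}.$$

In particular, $t_1=\rho t_2$ and $t_0=-1+O(b^2)$. Working backward from $t_m=t_0$, we obtain, uniformly in $\gamma$,

$$t_{m-1}=\tfrac12b+O(b^2),\qquad t_{m-2}=(\tfrac94-\gamma)b^2+O(b^3),$$

$$t_j=2b+O(b^2)\quad(3\le j\le m-3),\qquad t_2=(2-\gamma)b^2+O(b^3).$$

By continuity, $t_2=0$ for some $\gamma=2+O(b)$. For this choice and small $b$,

$$t_0<0,\qquad t_1=t_2=0,\qquad t_3,\dots,t_{m-1}>0.$$

Constraints $k-1$ and $k$ therefore belong to $I_k$ and vanish at $x_{k+1}$. The only constraint violated at $x_{k+1}$ is $k+1$. It is positive at the preceding $m-3$ iterates, so it is not in $W_k$. By (2.1), the sequence (4.8) is an infinite run.

When $\ell=m-3$, every subproblem in this run eventually contains all the constraints but one.

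THEOREM 4.7. *Let $m,\ell\ge1$. Algorithm 2.1 terminates from every starting point on every consistent system of $m$ linear inequalities if and only if*

$$\ell\ge m-2\qquad\text{or}\qquad(m,\ell)=(5,2).$$

*The same equivalence holds within the class of systems with linearly independent gradients.*

*Proof.* Lemma 4.5 gives sufficiency. Example 2.2 covers $(m,\ell)=(4,1)$. Adding a new variable with a nonnegativity constraint covers $(5,1)$. Example 4.6 covers all remaining cases. □

## 5. Local convergence.

For nonlinear constraints, curvature can make a constraint strictly positive after a step in which its linearization was active. The constraint is then forgotten earlier, and more memory is needed.

*Assumption* 5.1. The point $\bar x$ is feasible, and the gradients $\nabla c_i$ are Lipschitz continuous near $\bar x$. The Mangasarian–Fromovitz condition holds: there is a vector $w$ with $\nabla c_i(\bar x)^Tw>0$ whenever $c_i(\bar x)=0$.

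Let $\nu(x)=\max_i\max\{0,-c_i(x)\}$. Below, $C$ and $\kappa$ denote positive constants independent of $k$, whose values may change.

LEMMA 5.2. *Under Assumption 5.1, let $\ell\ge1$ and let $U$ be a neighborhood of $\bar x$. If $x_0$ is close enough to $\bar x$, then Algorithm 2.1 is well defined and its iterates stay in $U$. It either terminates or converges to a feasible point $x^*$. In the latter case, $e_k=\|x_k-x^*\|$ satisfies*

$$e_k\le\sum_{j\ge k}\|d_j\|\le Ce_k. \tag{5.1}$$

*Proof.* Scale $w$ so that $\nabla c_i(x)^Tw\ge1$ near $\bar x$ for the constraints active at $\bar x$. Suppose that a short vector $d$ violates the full linearized system at $x$ by at most a small amount $\eta$. Then $d+\eta w$ satisfies that system, since the other constraints have positive slack. In particular, its least norm solution $\hat d(x)$ exists, and

$$\delta(x):=\|\hat d(x)\|\le C\nu(x).$$

The step $d_k$ is the projection of zero onto a polyhedron containing $\hat d(x_k)$. Hence

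$$\|\hat d(x_k)-d_k\|^2\le\delta(x_k)^2-\|d_k\|^2.$$

Since $W_k$ contains all violated constraints, $\|d_k\|\ge\kappa\nu(x_k)$. It follows that $\|\hat d(x_k)-d_k\|\le\theta_0\delta(x_k)$ for a constant $\theta_0<1$.

By Lipschitz continuity, $\hat d(x_k)-d_k$ violates the linearized system at $x_{k+1}$ by at most $C\delta(x_k)^2$. Correcting it along $w$ gives, in a sufficiently small neighborhood,

$$\delta(x_{k+1})\le\theta_0\delta(x_k)+C\delta(x_k)^2\le\theta\delta(x_k),\qquad\theta<1.$$

Since $\|d_k\|\le\delta(x_k)$, induction keeps the iterates in that neighborhood when $x_0$ is close to $\bar x$. An infinite run converges, and $\nu(x_k)\le C\|d_k\|\to0$. Finally,

$$\sum_{j\ge k}\|d_j\|\le\frac{\delta(x_k)}{1-\theta}\le C\nu(x_k)\le Ce_k.\qquad\square$$

THEOREM 5.3. *Under Assumption 5.1, consider an infinite run started sufficiently close to $\bar x$. Let $x^*$ be its limit, and let $r$ be the rank of the gradients of the constraints active at $x^*$. If $\ell\ge r$, then*

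$$\|x_{k+r}-x^*\|\le C\|x_k-x^*\|^2$$

*for all large $k$. In particular, memory $n$ suffices for any number of constraints.*

*Proof.* Let $A$ be the active set at $x^*$. For large $k$ we have $W_k\subset A$. Let $u$ be the point of least norm in the convex hull of $\{\nabla c_i(x^*):i\in A\}$. Then $u^Tw>0$, so $u\ne0$, and

$$u^T\nabla c_i(x^*)\ge\|u\|^2,\qquad i\in A.$$

Each $d_j$ is a nonnegative combination of the vectors $\nabla c_i(x_j)$, $i\in W_j$. Hence $u^Td_j\ge\kappa\|d_j\|$ for large $j$. Summing gives $u^T(x^*-x_k)\ge\kappa e_k$.

By Carathéodory's theorem for cones, $u=\sum_{i\in F}\omega_i\nabla c_i(x^*)$ with $F\subset A$, $|F|\le r$, and $\omega_i>0$. Thus

$$\sum_{i\in F}\omega_ic_i(x_k)=-u^T(x^*-x_k)+O(e_k^2).$$

For every large $k$ there is therefore an index $i_k\in F$ with

$$c_{i_k}(x_k)\le-\kappa e_k<0.$$

Two of the indices $i_k,\dots,i_{k+r}$ coincide, say $i_j=i_l$ with $j<l$. Since $l-j\le r\le\ell$, this constraint belongs to $W_{l-1}$. Its linearization is satisfied by $d_{l-1}$, so

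$$\kappa e_l\le-c_{i_l}(x_l)\le C\|d_{l-1}\|^2.$$

By (5.1), $\|d_{l-1}\|\le Ce_k$ and $e_{k+r}\le Ce_l$. The result follows. □

The condition $\ell\ge r$ cannot be weakened, even for independent gradients.

*Example* 5.4. Let $r=\ell+1$. Choose unit vectors $a_0,\dots,a_{r-1}$ in $R^r$ with pairwise inner products $-1/r$; their Gram matrix is positive definite. With indices modulo $r$, put

$$c_i(x)=a_i^Tx+\|x\|^2.$$

A constraint whose linearization vanishes at $d_k$ has the value $\|d_k\|^2>0$ at $x_{k+1}$.

Let $M(x)$ be the Gram matrix of the gradients. Near the origin, its off-diagonal entries are at most $-1/(2r)$. The inverses of its principal submatrices have entries between two positive constants. This follows from the Neumann series at the origin, and by continuity nearby.

To choose $x_0$, first omit the term $\|x\|^2$ and prescribe initial constraint values $y_0=-1,y_1,\dots,y_\ell$ recursively. At step $k<\ell$, suppose that constraints $0,\dots,k-1$ vanish, constraint $k$ is violated, and the rest are positive. All multipliers on $W_k=\{0,\dots,k\}$ are then positive. Every other constraint decreases by the same amount $\Delta_k>0$, which depends only on $y_0,\dots,y_k$. The choice

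$$y_{k+1}=\Delta_0+\dots+\Delta_{k-1}+\tfrac12\Delta_k$$

produces this pattern for all $k\le\ell$.

Now restore the quadratic term and choose $x_0$ with $a_i^Tx_0=ty_i$, where $t>0$ is small. The first $\ell$ steps differ by $O(t^2)$ from $t$ times the linear ones, and their multipliers remain positive. Given $\epsilon>0$, the following statement therefore holds at $k=\ell$ for small $t$:

$$I_j=\{j\}\quad(j\le k),\qquad c_i(x_k)=\|d_{k-1}\|^2\le\epsilon\nu(x_k)\quad(i\not\equiv k). \tag{5.2}$$

Suppose that (5.2) holds for some $k\ge\ell$. Then $W=W_k$ contains every index except $k+1$. For small fixed $\epsilon$, the entries of $-M_{WW}(x_k)^{-1}c_W(x_k)$ lie between positive multiples of $\nu(x_k)$. They are thus the multipliers of the subproblem, and all constraints in $W$ take the value $\|d_k\|^2$ at $x_{k+1}$. The omitted constraint satisfies

$$c_{k+1}(x_{k+1})\le\epsilon\nu(x_k)-\kappa\nu(x_k)+C\nu(x_k)^2,$$

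where $\kappa$ and $C$ do not depend on the small number $\epsilon$.

Take $\epsilon\le\kappa/4$. By Lemma 5.2, a small $t$ keeps the entire run as close to the origin as required. Hence $\nu(x_{k+1})\ge\frac\kappa2\nu(x_k)$ and

$$\|d_k\|^2\le C\nu(x_k)^2\le\epsilon\nu(x_{k+1}).$$

This proves (5.2) for all $k\ge\ell$. Since $\nu(x_k)\le Ce_k$, the error is bounded below by a positive geometric sequence. All $r$ constraints are active at the limit, and their gradients are independent there. To obtain any rank greater than $\ell+1$, add variables that start at zero and occur only in their own nonnegativity constraints.

We close with two remarks on the setting of [9]. First, its penalized subproblem has the same solution as (1.2)–(1.3) whenever the penalty parameter exceeds the dual norm of the multiplier. In all our examples, the multipliers become uniformly small when the starting point is scaled toward the origin. The examples therefore apply to full steps from that subproblem, for any norm and any fixed positive penalty parameter.

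Second, the experiments in [9] replace zero in (1.4) by a tolerance $\epsilon>0$. This eventually brings every constraint active at the limit into the working set. Our linear examples are unchanged until a positive constraint value falls to $\epsilon$, which takes on the order of $\log(1/\epsilon)$ iterations.

## REFERENCES

[1] S. AGMON, *The relaxation method for linear inequalities*, Canad. J. Math., 6 (1954), pp. 382–392.

[2] H.H. BAUSCHKE AND T.T. TUNG, *Finite convergence of a generalized perceptron algorithm*, preprint, arXiv:2604.22265, 2026.

[3] A. BERMAN AND R.J. PLEMMONS, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, Philadelphia, 1994.

[4] K.L. CLARKSON, *Las Vegas algorithms for linear and integer programming when the dimension is small*, J. ACM, 42 (1995), pp. 488–499.

[5] J.-L. GOFFIN, *The relaxation method for solving systems of linear inequalities*, Math. Oper. Res., 5 (1980), pp. 388–414.

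[6] D. GOLDFARB AND A. IDNANI, *A numerically stable dual method for solving strictly convex quadratic programs*, Math. Programming, 27 (1983), pp. 1–33.

[7] S.P. HAN, *Least-Squares Solution of Linear Inequalities*, Technical Report 2141, Mathematics Research Center, University of Wisconsin, Madison, 1980.

[8] K.C. KIWIEL, *Block-iterative surrogate projection methods for convex feasibility problems*, Linear Algebra Appl., 215 (1995), pp. 225–259.

[9] X.-W. LIU AND Y.-X. YUAN, *A robust algorithm for optimization with general equality and inequality constraints*, SIAM J. Sci. Comput., 22 (2000), pp. 517–534.

[10] T.S. MOTZKIN AND I.J. SCHOENBERG, *The relaxation method for linear inequalities*, Canad. J. Math., 6 (1954), pp. 393–404.

[11] C.H.J. PANG, *Set intersection problems: Supporting hyperplanes and quadratic programming*, Math. Programming, 149 (2015), pp. 329–359.

[12] B.N. PSHENICHNYI, *Newton's method for the solution of systems of equalities and inequalities*, Math. Notes, 8 (1970), pp. 827–830.

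[13] S.M. ROBINSON, *Extension of Newton's method to nonlinear functions with values in a cone*, Numer. Math., 19 (1972), pp. 341–347.
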